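\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\qhat}{\hat{\mathbf{q}}}
\newcommand{\qchk}{\check{\mathbf{q}}}
\newcommand{\ellbf}{\bm{\ell}}
\newcommand{\simplex}{\triangle^N}
\newcommand{\defeq}{\coloneqq}

\title{The $1/2$-order barrier for proper losses, by telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

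\begin{document}
\maketitle

\begin{abstract}
A probability estimate trained with a proper loss is useful insofar as a small surrogate regret forces it to be near the true probability vector.
The modulus of convexity of the negative Bayes risk quantifies this implication.
How fast can the resulting bound be?
Bao and Takatsu showed that its order is at best $1/2$, assuming either strong convexity or a regularity condition on the modulus.
First, we give a short, self-contained proof of their full theorem, in which one telescoping sum of Jensen gaps replaces the preparatory results on strong convexity parameters.
Second, we show that the regularity condition always holds.
The barrier therefore applies to every continuous strictly convex generator.
\end{abstract}

\section{Introduction}
\label{section:introduction}
A loss for probabilistic predictions is \emph{proper} if reporting the true probability vector minimizes its expectation \cite{Savage1971,Gneiting2007}.
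The price of reporting $\qhat$ when the truth is $\qbf$ is the \emph{surrogate regret} $R(\qbf,\qhat)$.
Errors in tasks such as classification and ranking are controlled by the distance from $\qhat$ to $\qbf$, so one looks for a rate function $\psi$ with
\begin{equation}
  \label{equation:rate}
  \|\qbf-\qhat\|_p\le\psi(R(\qbf,\qhat)).
\end{equation}
For strongly proper losses, $\psi(\rho)$ can be a constant multiple of $\rho^{1/2}$ \cite{Agarwal2014}.
Can another proper loss do better?

Bao \cite{Bao2023} obtained a rate function for binary losses by inverting the modulus of convexity $\omega$ of the negative Bayes risk, and measured its order by the Simonenko order function $\sigma$.
Bao and Takatsu \cite{BaoTakatsu2025} extended this framework to any number of classes.
Their main theorem \cite[Theorem~15]{BaoTakatsu2025} gives $\limsup_{r\downarrow0}\sigma(r)\ge2$ under either of two conditions, and $\liminf_{r\downarrow0}\sigma(r)\ge2$ under both.
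Related square-root barriers for discrete target losses are known under smoothness assumptions \cite{Frongillo2021,Mao2024}.
The only earlier proof of the theorem that we know is the original one.
It passes through the strong convexity parameter, which is identified first with its midpoint version by a dyadic induction, and then with $\liminf_{r\downarrow0}8\omega(r)/r^2$ by an analysis of extremal pairs.

In this article, we compare $\omega$ directly with itself at a smaller scale.
Cutting a segment into $2n$ equal parts and adding up second differences gives
\begin{equation}
  \label{equation:step}
  \omega(nh)-\omega((n-1)h)\ge(2n-1)\,\omega(h),
\end{equation}
and the theorem follows from this in a few lines.
The subdivision is borrowed from Mak\'o, Nikodem, and P\'ales \cite[Theorem~1]{Mako2012}, whose result is a special case of \cite{MakoPales2011}.
They add the same second differences with triangular weights, which in our notation yields $\omega(nh)\ge n^2\omega(h)$.
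We use equal weights.
This bounds an \emph{increment} of $\omega$, as is needed for the derivative appearing in $\sigma$.

\subsection{Organization}
The proof of the main theorem occupies \S\ref{section:order} and needs only \S\ref{section:moduli}.
No result from the literature on proper losses or moduli is used in it.
\begin{itemize}
  \item \S\ref{section:background}: We recall proper losses, moduli of convexity, and the order function.
  \item \S\ref{section:order}: Theorem~\ref{theorem:order}, which contains the theorem of Bao and Takatsu, is deduced from the single Lemma~\ref{lemma:increment}. We then compare the two proofs.
  \item \S\ref{section:unconditional}: As a supplement, Proposition~\ref{proposition:automatic} removes the regularity condition, and we spell out the consequence for regret bounds.
  \item \S\ref{section:examples}: Two examples show that the constant $2$ is sharp and that the bound on the lower limit can fail without strong convexity.
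\end{itemize}

\section{Background}
\label{section:background}

\subsection{Notation}
Let $N\ge2$ and $p\in[1,\infty]$.
We write $\simplex\subseteq\Rbb^N$ for the probability simplex and $\ebf_1,\dots,\ebf_N$ for its vertices.
Its diameter in the $p$-norm is $D\defeq2^{1/p}=\|\ebf_1-\ebf_2\|_p$.

\subsection{Moduli of convexity}
\label{section:moduli}
The \emph{midpoint Jensen gap} of a convex function $f:\simplex\to\Rbb$ is
\[
  J(\qbf,\qchk)\defeq\frac{f(\qbf)+f(\qchk)}{2}-f\left(\frac{\qbf+\qchk}{2}\right)\ge0.
\]
\begin{definition}[Modulus of convexity]
  The \emph{modulus of convexity} $\omega:[0,D]\to[0,\infty)$ and the \emph{local strong convexity modulus} $K:(0,D]\to[0,\infty)$ of $f$ are
  \[
    \omega(r)\defeq\inf\bigl\{J(\qbf,\qchk)\bigm|\qbf,\qchk\in\simplex,\ \|\qbf-\qchk\|_p\ge r\bigr\},
    \qquad
    K(r)\defeq\frac{8\omega(r)}{r^2}.
  \]
\end{definition}
Clearly $\omega$ is non-decreasing and $\omega(0)=0$.
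If $f$ is continuous, the infimum is attained by compactness.
If $f$ is also strictly convex, it follows that $\omega(r)>0$ for $r>0$.

\begin{definition}[Simonenko order function]
  For a continuous strictly convex $f$ and $r\in(0,D]$, let
  \[
    \sigma(r)\defeq\frac{r}{\omega(r)}\,\limsup_{s\uparrow r}\frac{\omega(r)-\omega(s)}{r-s}\in[0,\infty].
  \]
\end{definition}
The \emph{strong convexity parameter} $\kappa$ of $f$ is the largest number such that
\[
  f((1-t)\qbf+t\qchk)\le(1-t)f(\qbf)+tf(\qchk)-\frac{\kappa}{2}t(1-t)\|\qbf-\qchk\|_p^2
\]
for all $\qbf,\qchk\in\simplex$ and $t\in(0,1)$.
All we need about it is $K\ge\kappa$, which is the case $t=1/2$.
In \cite{BaoTakatsu2025}, $K$ and $\kappa$ are written $K_p^f$ and $\kappa_p^f$.

\subsection{Proper losses}
For a loss $\ellbf:\simplex\to[0,\infty]^N$, put $L(\qbf,\qhat)\defeq\langle\qbf,\ellbf(\qhat)\rangle$, where $0\cdot\infty=0$.
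We consider \emph{regular} losses, for which $\ell_y(\qbf)$ is finite whenever $q_y>0$.
The surrogate regret is $R(\qbf,\qhat)\defeq L(\qbf,\qhat)-L(\qbf,\qbf)$.
The loss is \emph{proper} if $R\ge0$, and \emph{strictly proper} if moreover $R(\qbf,\qhat)>0$ for $\qbf\ne\qhat$.

The \emph{generator} $f(\qbf)\defeq-L(\qbf,\qbf)=-\inf_{\qhat}L(\qbf,\qhat)$ of a proper loss is convex.
Properness at the midpoint gives $-f((\qbf+\qhat)/2)\le[L(\qbf,\qhat)+L(\qhat,\qhat)]/2$, and hence
\[
  \omega(\|\qbf-\qhat\|_p)\le J(\qbf,\qhat)\le\frac12R(\qbf,\qhat).
\]
This is the surrogate regret bound of \cite{Bao2023,BaoTakatsu2025}.
A modulus of order at least $2$ thus corresponds to a rate of order at most $1/2$ in \eqref{equation:rate}.

\section{Lower bounds of the order by telescoping}
\label{section:order}
We now state the main theorem.

\begin{theorem}[Lower bound of order]
  \label{theorem:order}
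  For a continuous strictly convex $f:\simplex\to\Rbb$, consider the conditions
  \begin{itemize}
    \item[\textup{(C1)}] $\kappa>0$;
    \item[\textup{(C2)}] $K$ is continuous on some interval $(0,r_0]\subseteq(0,D]$ and has a limit at $0$.
  \end{itemize}
  Either condition implies $\limsup_{r\downarrow0}\sigma(r)\ge2$.
  Condition \textup{(C1)} implies $\liminf_{r\downarrow0}\sigma(r)\ge2$.
\end{theorem}

This is \cite[Theorem~15]{BaoTakatsu2025}, except that the last assertion is stated there under (C1) and (C2) together.
The proof rests on the following lemma.

\begin{lemma}[Increments of modulus]
  \label{lemma:increment}
  Let $f:\simplex\to\Rbb$ be convex and set $k\defeq\limsup_{h\downarrow0}K(h)$.
  Then $k$ is finite, $K(r)\to k$ as $r\downarrow0$, and
  \begin{equation}
    \label{equation:increment}
    \omega(r)-\omega(s)\ge\frac k8\,(r^2-s^2)\qquad\text{for }0\le s<r\le D.
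  \end{equation}
\end{lemma}
\begin{proof}
  Let $h>0$ and let $n\ge1$ be an integer with $nh\le D$.
  Given $\qbf,\qchk\in\simplex$ with $\|\qbf-\qchk\|_p\ge nh$, put $\xbf_i\defeq\qbf+\frac{i}{2n}(\qchk-\qbf)$ and $f_i\defeq f(\xbf_i)$ for $0\le i\le2n$.
  The pairs $(\xbf_0,\xbf_{2n})$ and $(\xbf_1,\xbf_{2n-1})$ have the same midpoint, and $2J(\xbf_{i-1},\xbf_{i+1})=(f_{i+1}-f_i)-(f_i-f_{i-1})$.
  Therefore
  \begin{align*}
    J(\qbf,\qchk)
    &=J(\xbf_1,\xbf_{2n-1})+\frac{(f_{2n}-f_{2n-1})-(f_1-f_0)}{2}\\
    &=J(\xbf_1,\xbf_{2n-1})+\sum_{i=1}^{2n-1}J(\xbf_{i-1},\xbf_{i+1})
    \ \ge\ \omega((n-1)h)+(2n-1)\,\omega(h),
  \end{align*}
  because $\|\xbf_1-\xbf_{2n-1}\|_p\ge(n-1)h$ and $\|\xbf_{i-1}-\xbf_{i+1}\|_p\ge h$.
  Taking the infimum over $(\qbf,\qchk)$ proves \eqref{equation:step}.

  Fix $0\le s<r\le D$.
  For $0<h\le r-s$, the integers $a\defeq\lceil s/h\rceil$ and $b\defeq\lfloor r/h\rfloor$ satisfy $s\le ah\le bh\le r$.
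  Summing \eqref{equation:step} over $a<n\le b$ gives
  \[
    \omega(r)-\omega(s)\ge\omega(bh)-\omega(ah)\ge(b^2-a^2)\,\omega(h)=\frac{K(h)}{8}\bigl[(bh)^2-(ah)^2\bigr].
  \]
  As $h\downarrow0$, the bracket tends to $r^2-s^2>0$.
  Taking the upper limit yields $k<\infty$ and \eqref{equation:increment}.
  Finally, the case $s=0$ reads $K(r)\ge k$ for every $r$, so the upper limit $k$ is a limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:order}]
  Suppose $k>0$, which is the case under (C1) since $k\ge\kappa$.
  Divide \eqref{equation:increment} by $r-s$ and let $s\uparrow r$ to get
  \[
    \sigma(r)\ge\frac{r}{\omega(r)}\cdot\frac{kr}{4}=\frac{2k}{K(r)}.
  \]
  The right-hand side tends to $2$ as $r\downarrow0$, so both conclusions hold.

  It remains to treat $k=0$ under (C2).
  For any $\varepsilon\in(0,r_0]$, the function $K$ is positive and continuous on $(0,\varepsilon]$ and tends to $0$ at $0$.
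  Hence it attains its maximum over $(0,\varepsilon]$ at some point $r$.
  Then $\omega(s)\le\omega(r)s^2/r^2$ for $s<r$, and
  \[
    \sigma(r)\ge r\lim_{s\uparrow r}\frac{1-s^2/r^2}{r-s}=2.
  \]
  Since $\varepsilon$ is arbitrary, $\limsup_{r\downarrow0}\sigma(r)\ge2$.
\end{proof}

\paragraph*{Comparison: the original proof.}
Bao and Takatsu prove \eqref{equation:increment} with $\kappa$ in place of $k$, and must then connect $\kappa$ with the behavior of $K$ near $0$.
Their route consists of
the construction of an extremal pair at distance exactly $r$ \cite[Lemma~9]{BaoTakatsu2025},
a shrinking estimate for that pair \cite[Lemma~20]{BaoTakatsu2025},
an induction over dyadic rationals and a density argument showing that midpoints determine $\kappa$ \cite[Proposition~13]{BaoTakatsu2025},
and a case analysis giving $\liminf_{r\downarrow0}K(r)=\kappa$ \cite[Lemma~16]{BaoTakatsu2025}.
None of these steps is needed above.
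The telescoping sum applies to every pair, involves only midpoints, and produces the constant $\limsup_{h\downarrow0}K(h)$ at once.
It also proves the convergence of $K$, which they assume.
The two closing estimates of $\sigma$ follow their argument, with one maximizer of $K$ replacing their recursively defined sequence of level crossings.

\paragraph*{Comparison: the gauge of uniform convexity.}
A classical relative of $\omega(r)$ is the infimum of
\[
  \frac{(1-t)f(\qbf)+tf(\qchk)-f((1-t)\qbf+t\qchk)}{t(1-t)}
\]
over all $t\in(0,1)$ and all pairs at distance $r$.
Its quotient by $r^2$ is non-decreasing \cite{Vladimirov1978} \cite[Proposition~3.5.1]{Zalinescu2002}.
The same property for $\omega$ would give $\sigma\ge2$ everywhere, but \S\ref{section:examples} shows that this is false.
Inequality~\eqref{equation:increment} serves as its substitute for the midpoint modulus.

\section{Regret bounds: Redundancy of the regularity condition}
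\label{section:unconditional}
The proof of the main theorem is complete.
In this section, we show that (C2) is not a restriction, and return to the bound \eqref{equation:rate}.

\begin{proposition}[Continuity of modulus]
  \label{proposition:automatic}
  If $f:\simplex\to\Rbb$ is continuous and convex, then $\omega$ is continuous on $(0,1/N)$.
  In particular, \textup{(C2)} holds.
\end{proposition}
\begin{proof}
  Fix $r\in(0,1/N)$.
  Choose $r_j\to r$ with $\omega(r_j)\to\liminf_{s\to r}\omega(s)$, and a minimizing pair for each $\omega(r_j)$.
  A subsequence of these pairs converges to a pair at distance at least $r$.
  As $J$ is continuous, $\omega(r)\le\liminf_{s\to r}\omega(s)$.

  For the opposite bound, let $(\qbf,\qchk)$ be a minimizing pair for $\omega(r)$.
  If $\|\qbf-\qchk\|_p>r$, this pair shows $\omega(s)\le\omega(r)$ for all $s$ near $r$.
  If $\|\qbf-\qchk\|_p=r$, pick $i$ with $q_i\ge1/N$, so that $\check q_i\ge1/N-r>0$.
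  The dilation $T_\lambda\xbf\defeq\ebf_i+\lambda(\xbf-\ebf_i)$ keeps the coordinate sum equal to $1$ and multiplies every coordinate except the $i$-th by $\lambda$.
  For $\lambda$ near $1$, the points $T_\lambda\qbf$ and $T_\lambda\qchk$ therefore lie in $\simplex$, at distance $\lambda r$.
  Thus
  \[
    \omega(\lambda r)\le J(T_\lambda\qbf,T_\lambda\qchk)\to\omega(r)\qquad\text{as }\lambda\to1.
  \]
  In both cases $\limsup_{s\to r}\omega(s)\le\omega(r)$.
  The limit required in (C2) exists by Lemma~\ref{lemma:increment}.
\end{proof}

Combining this with Theorem~\ref{theorem:order} gives an unconditional statement.

\begin{corollary}
  Every continuous strictly convex $f:\simplex\to\Rbb$ satisfies $\limsup_{r\downarrow0}\sigma(r)\ge2$.
\end{corollary}

\paragraph*{The rate $\omega^{-1}$.}
Let $f$ be continuous and strictly convex.
Given $s<r$, apply \eqref{equation:step} with $h=r/n\le r-s$ to see $\omega(r)\ge\omega(s)+\omega(h)>\omega(s)$.
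So $\omega$ has an inverse on its range.
Moreover, $M\defeq\sup K$ is finite, because $k<\infty$ and $\omega$ is bounded.
Hence $\omega^{-1}(\rho)\ge(8\rho/M)^{1/2}$ for every $\rho$ in the range of $\omega$.

\begin{remark}
  Telescoping also rules out faster rates that do not come from $\omega$.
  Suppose that a regular strictly proper loss satisfies \eqref{equation:rate} on $\simplex\times\simplex$ with a non-decreasing $\psi$.
  Take distinct $\abf,\bbf\in\simplex$ with positive coordinates, and put $C\defeq R(\abf,\bbf)+R(\bbf,\abf)\in(0,\infty)$ and $\xbf_i\defeq\abf+\frac in(\bbf-\abf)$.
  On this segment $R(\xbf,\ybf)+R(\ybf,\xbf)=\langle\xbf-\ybf,\ellbf(\ybf)-\ellbf(\xbf)\rangle$, so
  \[
    \sum_{i=1}^n\bigl[R(\xbf_{i-1},\xbf_i)+R(\xbf_i,\xbf_{i-1})\bigr]=\frac Cn.
  \]
  One of these $2n$ regrets is at most $C/(2n^2)$, whence $\psi(C/(2n^2))\ge\|\abf-\bbf\|_p/n$.
  For $0<\rho\le C/2$, the choice $n=\lceil\sqrt{C/(2\rho)}\,\rceil\le\sqrt{2C/\rho}$ gives $\psi(\rho)\ge\|\abf-\bbf\|_p\sqrt{\rho/(2C)}$.
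\end{remark}

\section{Examples}
\label{section:examples}
Two generators mark the limits of Theorem~\ref{theorem:order}.

\paragraph*{Brier score.}
For $f(\qbf)=(\|\qbf\|_2^2-1)/2$ and $p=2$, we have $J(\qbf,\qchk)=\|\qbf-\qchk\|_2^2/8$.
Thus $\omega(r)=r^2/8$ and $\sigma\equiv2$, and both \eqref{equation:step} and \eqref{equation:increment} are equalities.

\paragraph*{Oscillating generator.}
Let $N=2$ and let $p$ be arbitrary.
For $|x|\le1/2$, define
\begin{equation}
  \label{equation:example}
  f\bigl(\tfrac12+x,\tfrac12-x\bigr)=F(x)\defeq\sum_{j=1}^\infty\frac{g(j!\,x)}{(j!)^3},
  \qquad\text{where}\quad g(t)\defeq\frac{t^2}{2}-1+\cos t.
\end{equation}
This generator is strictly convex and twice continuously differentiable.
Nevertheless, with $\tau\defeq5\pi/2$,
\begin{equation}
  \label{equation:example_order}
  \liminf_{r\downarrow0}\sigma(r)\le2\cdot\frac{\tau^2-\tau}{\tau^2-2}<2,
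\end{equation}
as computed in Appendix~\ref{section:derivation}.
Hence (C1) cannot be dropped from the last assertion of Theorem~\ref{theorem:order}.

\section{Conclusion}
The $1/2$-order barrier follows from one identity: the Jensen gap of a segment equals that of a shorter concentric segment plus a sum of gaps at a small scale.
Of the two conditions in the theorem of Bao and Takatsu, the second is automatic, and the first matters only for the lower limit of $\sigma$.
We have not determined how small this lower limit can be in the absence of strong convexity.

\appendix

\section{Derivation of the order of the oscillating generator}
\label{section:derivation}
We verify the claims about \eqref{equation:example}.
Integrating $0\le g''(t)=1-\cos t\le\min\{2,t^2/2\}$ from $0$ gives
\begin{equation}
  \label{equation:g_bounds}
  0\le g(t)\le2\min\{t^2,t^4\}
  \quad\text{and}\quad
  0\le tg'(t)\le2\min\{t^2,t^4\}.
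\end{equation}
The series for $F$ and its first two termwise derivatives thus have $j$-th terms bounded by $2/j!$ on $[-1/2,1/2]$, so $F$ is $C^2$.
Since $F''(x)\ge1-\cos x>0$ for $0<|x|\le1/2$ and $F'(0)=0$, the function $F$ is strictly convex and increases on $[0,1/2]$.

Next, we compute the modulus.
For $u,v\in\Rbb$,
\[
  \frac{g(u-v)+g(u+v)}{2}-g(u)=\frac{v^2}{2}-(1-\cos v)\cos u\ge g(v),
\]
with equality at $u=0$.
Summing over $j$, the Jensen gap of $F$ at $x-h$ and $x+h$ is at least $F(h)$, with equality at $x=0$.
The corresponding points of $\triangle^2$ are at distance $2Dh$.
As $F$ increases on $[0,1/2]$, we obtain
\[
  \omega(2Dh)=F(h)\quad\text{and}\quad\sigma(2Dh)=\frac{hF'(h)}{F(h)}\qquad\text{for }0<h\le\tfrac12.
\]

Finally, for $m\ge4$ put $h_m\defeq\tau/m!\le1/2$ and $\theta_j\defeq j!/m!$.
Then
\[
  (m!)^3F(h_m)=\sum_{j\ge1}\frac{g(\tau\theta_j)}{\theta_j^3},
  \qquad
  (m!)^3h_mF'(h_m)=\sum_{j\ge1}\frac{\tau\theta_j\,g'(\tau\theta_j)}{\theta_j^3}.
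\]
By \eqref{equation:g_bounds}, the $j$-th term of either sum lies between $0$ and $2\tau^4\min\{\theta_j,\theta_j^{-1}\}$.
Since $\sum_{j<m}\theta_j\le2/m$ and $\sum_{j>m}\theta_j^{-1}\le1/m$, the terms with $j\ne m$ contribute at most $6\tau^4/m$.
Consequently,
\[
  \lim_{m\to\infty}\sigma(2Dh_m)=\frac{\tau g'(\tau)}{g(\tau)}=\frac{\tau^2-\tau}{\tau^2/2-1}.
\]
This is less than $2$ because $\tau>2$, which proves \eqref{equation:example_order}.

\end{document}
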